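\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Convergence in \(\chi^2\) and R\'enyi Distances Between Two Sums of Independent Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(X,Y\) have densities \(p,q\) on \(\R^d\), with \(\E|Y|^2<\infty\) and \(\int(1+|x|^2)p^2/q<\infty\). We prove that the \(\chi^2\) distance between the sums of \(n\) independent copies of \(X\) and of \(Y\) tends to zero if and only if \(X\) and \(Y\) have the same mean and covariance and \((\E e^{t\cdot X})^2<\E e^{2t\cdot Y}\) for every \(t\ne0\) at which the right side is finite. Neither law has to be normal, smooth or light-tailed. The weight \(|x|^2\) cannot in general be replaced by \(o(|x|^2)\), but it can be dropped if \(p\) or \(q\) is log-concave. The criterion extends to R\'enyi divergences of every order \(1<\alpha<\infty\), and under higher moment assumptions we find the leading asymptotic term. We also prove an \(O(1/n)\) bound for non-identically distributed summands that have the mean and covariance of a log-concave law and whose average \(\chi^2\) distance from it is below an absolute constant.
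\end{abstract}

\section{Introduction}
Let \(X\) and \(Y\) be random vectors in \(\R^d\) with densities \(p\) and \(q\), and let
\[
S_n=X_1+\dots+X_n,\qquad T_n=Y_1+\dots+Y_n
\]
be sums of their independent copies. If \(X\) and \(Y\) have the same mean and covariance, then the total variation distance between \(S_n\) and \(T_n\) tends to zero \citep{prokhorov}. In this sense a long sum remembers only two moments of its summands. We ask when the same is true for
\[
\chi^2(X,Y)=\int\frac{(p-q)^2}{q}\,dx\qquad\text{and}\qquad
D_\alpha(X,Y)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,dx .
\]
Here \(1<\alpha<\infty\), and \(\beta=\alpha/(\alpha-1)\) will denote the conjugate exponent. We have \(D_2=\log(1+\chi^2)\). Both quantities are unchanged by a common invertible affine map, so the sums need not be normalized. Unlike total variation, these distances are informative about rare events. For example, every Borel set \(E\) satisfies
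\[
|\PP(S_n\in E)-\PP(T_n\in E)|\le\sqrt{\PP(T_n\in E)\,\chi^2(S_n,T_n)} .
\]

For normal \(Y\) the problem goes back to \citet{fomin}, and it has a complete solution.

\begin{thm}[\citet*{bcg}]\label{thm_bcg}
Let \(Y\) be standard normal and let \(X\) have zero mean and identity covariance. Then \(D_\alpha(S_n,T_n)\to0\) if and only if this divergence is finite for some \(n=n_0\) and \(\E e^{t\cdot X}<e^{\beta|t|^2/2}\) for all \(t\ne0\).
\end{thm}

\citet{zach} treated standardized real summands with different laws. He showed that if their \(\chi^2\) distances from the normal law average at most \(0.82\), then the distance for the normalized sum is \(O(1/n)\). \citet*{lai} weakened this hypothesis and gave a criterion for summands drawn from finitely many laws. \citet{fuli} proved a lattice version of Theorem \ref{thm_bcg} with a quantized normal law, and \citet{yaoliu} bounded the symmetrized relative entropy to the normal law for densities with a Gaussian minorant. See \citet*{survey} for a survey, and \citet{zh} for Poisson approximation in \(\chi^2\) distance.

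In all these works one of the two laws being compared is known explicitly. The general problem cannot be reduced to the normal case. These distances obey no triangle inequality, and a finite distance from the normal law already forces Gaussian tails. Moreover, the density of \(T_n\) stands in the denominator, and for a general \(q\) it may have zeros and deep gaps for every \(n\). Our main result shows that a simple criterion nevertheless holds.

\begin{thm}\label{main}
Suppose that \(\E|Y|^2<\infty\), that \(D_\alpha(X,Y)<\infty\), and that at least one of the following holds:
\[
\text{\rm(a) }\int|x|^2p^\alpha q^{1-\alpha}\,dx<\infty;\quad
\text{\rm(b) }q\text{ is log-concave};\quad
\text{\rm(c) }p\text{ is log-concave}.
\]
Then \(D_\alpha(S_n,T_n)\to0\) if and only if \(X\) and \(Y\) have the same mean and covariance and
\begin{equation}\label{L}
\bigl(\E e^{t\cdot X}\bigr)^\beta<\E e^{\beta t\cdot Y}\quad\text{for all }t\ne0\text{ with }\E e^{\beta t\cdot Y}<\infty.\tag{L}
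\end{equation}
\end{thm}

Case (a) requires no regularity of either density. Its weight is optimal: Example \ref{sharp} shows that the theorem fails if \(|x|^2\) is replaced by any locally bounded weight that is \(o(|x|^2)\). Case (b) contains Theorem \ref{thm_bcg} with \(n_0=1\). Higher moments give the rate. For a multi-index \(\nu\) we use the usual notation \(X^\nu\), \(|\nu|\) and \(\nu!\).

\begin{thm}\label{rate}
Let \(s\ge3\) be an integer. Assume \eqref{L} and the hypotheses of Theorem \ref{main}, with \(|Y|^{2s-2}\) and \(|x|^{2s-2}\) in place of \(|Y|^2\) and \(|x|^2\). If \(X\) and \(Y\) have zero mean, identity covariance and the same moments of orders less than \(s\), then
\[
D_\alpha(S_n,T_n)=\frac{\alpha}{2n^{s-2}}\sum_{|\nu|=s}\frac{(\E X^\nu-\E Y^\nu)^2}{\nu!}+o\Bigl(\frac1{n^{s-2}}\Bigr).
\]
\end{thm}

For instance, let \(Y\) be standard exponential, and let \(\E X=1\), \(\E X^2=2\) and \(\chi^2(X,Y)<\infty\). Then the \(\chi^2\) distance of \(S_n\) from the gamma law of \(T_n\) tends to zero exactly when \(\E e^{tX}<(1-2t)^{-1/2}\) for all nonzero \(t<1/2\). In that case it equals \((\E X^3-6)^2/(6n)+o(1/n)\). At the other extreme, let \(\E|Y|^2<\infty\) and \(\E e^{t\cdot Y}=\infty\) for all \(t\neq0\). Then \eqref{L} is void, so a bounded ratio \(p/q\) and two matching moments give convergence in every \(D_\alpha\).

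If the inequality in \eqref{L} is strictly reversed at some point, the divergence grows linearly.

\begin{prop}\label{growth}
If \(D_\alpha(X,Y)<\infty\), then
\[
\lim_{n\to\infty}\frac{D_\alpha(S_n,T_n)}n=\sup\bigl\{\beta\log\E e^{t\cdot X}-\log\E e^{\beta t\cdot Y}:\ \E e^{\beta t\cdot Y}<\infty\bigr\}.
\]
\end{prop}

For the relative entropy \(D_1(X,Y)=\int p\log(p/q)\) no condition on Laplace transforms appears. The next statement is an analogue, for two general laws, of the theorem of \citet{barron}, in which \(Y\) is normal and no weight is needed.

\begin{thm}\label{kl}
Suppose that \(X\) and \(Y\) have finite second moments and that \(\int(1+|x|)\,p\log^+(p/q)\,dx<\infty\). Then \(D_1(S_n,T_n)\to0\) if and only if \(X\) and \(Y\) have the same mean and covariance.
\end{thm}

Finally, the threshold phenomenon found by \citet{zach} holds around every log-concave law. The threshold depends neither on that law nor on the dimension.

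\begin{thm}\label{threshold}
There is an absolute constant \(c_0>0\) with the following property. Let \(Y\) have a log-concave density on \(\R^d\) and let \(s\ge3\) be an integer. Let \(X_1,\dots,X_n\) be independent, not necessarily identically distributed, with the same moments of orders less than \(s\) as \(Y\). If
\[
\overline{\chi}^{\,2}:=\frac1n\sum_{j=1}^n\chi^2(X_j,Y)\le c_0,
\qquad\text{then}\qquad
\chi^2(S_n,T_n)\le\frac{C(d,s)\,\overline{\chi}^{\,2}}{n^{s-2}} .
\]
\end{thm}

We do not evaluate \(c_0\), and we claim no improvement of the known constants for normal \(Y\).

The proof of Theorem \ref{main} in case (a) avoids estimating the density of \(T_n\) in its tails. An observer who sees some of the summands as well as their sum can only distinguish the two laws better. We therefore reveal the summands, starting from the largest, and stop as soon as the sum of the hidden ones lies in the range where a Gaussian estimate is valid for summands of their size. The likelihood ratios form a martingale in the truncation level. Stopping at level \(r\) costs a factor \(e^{o(n/r^2)}\), while the fact that we did not stop earlier gains a factor \(e^{-cn/r^2}\). Condition \eqref{L} is needed only if the procedure reaches a fixed bottom level.

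This stopping argument is the main new step, and it is combined with known tools. The binomial splitting of a density is due to \citet{prokhorov}. The function \(\psi\) below, its integrability, and its use together with Fourier inversion along a shifted line come from the normal case in \citet{bcg}. Uniform saddlepoint estimates for log-concave densities are also classical; see \citet{jensen}.

\section{Proofs}
\subsection{Convexity and local estimates}
Positive constants \(c,C\) may depend on \(p,q,\alpha,s,d\) unless stated otherwise. Put
\[
F(u,v)=u^\alpha v^{1-\alpha},\qquad h=F(p,q),\qquad J_n=\int F(p^{*n},q^{*n})\,dx,
\]
where \(F(0,v)=0\), and \(F(u,0)=\infty\) for \(u>0\). Thus \(J_n=e^{(\alpha-1)D_\alpha(S_n,T_n)}\ge1\). We assume \(J_1=\int h<\infty\). Convolutions are defined at every point by their integrals. For a function \(v\ge0\) write
\[
v_r=v\mathbf 1_{\{|x|\le r\}},\quad L_v(t)=\int e^{t\cdot x}v\,dx,\quad \Lambda_v=\log L_v,\quad v^{(t)}=\frac{e^{t\cdot x}v}{L_v(t)},
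\]
with \(v_\infty=v\). We call the pair \((p,q)\) \emph{standardized} if both laws have zero mean and identity covariance.

We shall use a standard fact on exponential families \citep[Chapter 9]{bn}. If \(v\) is a nonzero integrable function and \(\{L_v<\infty\}\) is open, then \(\nabla\Lambda_v\) maps this set diffeomorphically onto the interior of the convex hull of the support of the measure \(v\,dx\).

The function \(F\) is convex and homogeneous of degree one. Hence, for sums and integrals,
\begin{equation}\label{convex}
F\Bigl(\int u,\int v\Bigr)\le\int F(u,v).
\end{equation}
In particular \(F(u_1*u_2,v_1*v_2)\le F(u_1,v_1)*F(u_2,v_2)\).

Fix \(M\) and a set \(A\subset\{|x|\le M\}\) on which \(p,q\le M\), and outside which each of \(p,q,h\) has integral at most \(1/4\). Split \(v^{*m}=G_m[v]+B_m[v]\), where
\[
G_m[v]=\sum_{k=2}^m\binom mk(v\mathbf 1_A)^{*k}*(v\mathbf 1_{A^c})^{*(m-k)}
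\]
and \(B_m[v]\) consists of the terms \(k=0,1\). Both operations are monotone in \(v\) and commute with multiplication by \(e^{t\cdot x}\). By \eqref{convex}, for \(r\le\infty\),
\begin{equation}\label{split}
\begin{gathered}
F(p_r^{*m},q_r^{*m})\le F(G_m[p_r],G_m[q_r])+B_m[h],\\
\int B_m[v]\le C2^{-m}\quad(v=p,q,h).
\end{gathered}
\end{equation}
The following uniform local limit estimates are proved in Appendix \ref{app}.

\begin{lem}\label{local}
Fix \(K\). Let \(v\in\{p,q\}\), \(M\le r\le\infty\), \(|t|\le K\), \(L_{v_r}(t)\le K\), and \(g=v_r^{(t)}\). For \(m\ge2\), \(0\le u\le\sqrt m\) and all \(x\),
\begin{gather}
\bigl|\widehat{G_m[g]}-\widehat g^{\,m}\bigr|\le Ce^{-cm},\qquad
\int_{|\xi|\ge u/\sqrt m}\bigl|\widehat{G_m[g]}\bigr|\,d\xi\le Cm^{-d/2}e^{-cu^2},\label{fourier}\\
G_m[v_r](x)\le Cm^{-d/2}e^{m\Lambda_{v_r}(t)-t\cdot x}.\label{upper}
\end{gather}
Suppose also that \(r|t|\le K\), and that either \(r\le K\) or \(v\) has a finite second moment. Then for \(m\ge m_0\) and \(x=m\nabla\Lambda_{v_r}(t)\),
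\begin{equation}\label{lower}
G_m[v_r](x)\ge cm^{-d/2}e^{m\Lambda_{v_r}(t)-t\cdot x}.
\end{equation}
The constants \(c,C,m_0\) may depend on \(K\), but not on \(r\) or \(t\).
\end{lem}

Let the pair be standardized and \(v\in\{p,q\}\). As \(r\to\infty\), we have \(\int_{|x|>r}|x|^jv=o(r^{j-2})\) for \(j=0,1,2\), and \(\int|x|^3v_r=o(r)\). Taylor's formula therefore gives
\begin{equation}\label{taylor}
L_{v_r}(w)=1+\frac{w\cdot w}2+o(r^{-2}),\qquad\nabla\Lambda_{v_r}(t)=t+o(r^{-1}),
\end{equation}
uniformly in \(w\in\mathbb C^d\) and \(t\in\R^d\) with \(|w|,|t|\le K/r\), for any fixed \(K\). The dot product is bilinear.

\begin{lem}\label{gauss}
For a standardized pair there is a function \(\delta(r)\downarrow0\) such that, for all large \(r\), all \(m\ge m_0\) and \(|x|\le2m/r\),
\begin{align*}
G_m[p_r](x)&\le Cm^{-d/2}\exp\Bigl(-\frac{|x|^2}{2m}+\frac{\delta(r)m}{r^2}\Bigr),\\
G_m[q_r](x)&\ge cm^{-d/2}\exp\Bigl(-\frac{|x|^2}{2m}-\frac{\delta(r)m}{r^2}\Bigr).
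\end{align*}
\end{lem}
\begin{proof}
Put \(y=x/m\). The first bound follows from \eqref{upper} with \(t=y\) and \eqref{taylor}. For the second, minimize \(\Lambda_{q_r}(t)-t\cdot y\) over \(|t|\le5/r\). By \eqref{taylor} this function is positive on the boundary, and it is at most zero at the origin. So the minimizer satisfies \(\nabla\Lambda_{q_r}(t)=y\). The minimum is at least \(-|y|^2/2-o(r^{-2})\), and \eqref{lower} applies.
\end{proof}

\subsection{Laplace transforms of truncated laws}
Since \(p=h^{1/\alpha}q^{1/\beta}\), we can write
\begin{equation}\label{psi}
\psi_r(t):=\frac{L_{p_r}(t/\beta)}{L_{q_r}(t)^{1/\beta}}=\int h^{1/\alpha}\bigl(q_r^{(t)}\bigr)^{1/\beta}dx .
\end{equation}
The function \(\psi=\psi_\infty\) is considered only where \(L_q<\infty\). Condition \eqref{L} says that \(\psi(t)<1\) for \(t\ne0\).

\begin{lem}\label{lem_psi}
\begin{enumerate}
\item[\rm(i)] \(\limsup_{r\to\infty}\sup_t\psi_r(t)\le\sup_t\psi(t)\).
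\item[\rm(ii)] If \eqref{L} holds, then \(\sup_{|t|\ge\eta}\psi(t)<1\) for every \(\eta>0\).
\item[\rm(iii)] If \eqref{L} and {\rm(a)} hold and the pair is standardized, then for all large \(r\)
\[
\sup_{|t|\ge1/(2r)}\psi_r(t)\le\exp\Bigl(-\frac1{16\alpha\beta r^2}\Bigr).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Consider sequences \(r_k\to\infty\), with \(r_k=\infty\) allowed, and \(t_k\) with \(\ell_k=L_{q_{r_k}}(t_k)<\infty\). The second factor in the integral \eqref{psi} has norm one in \(L^\beta\). If it converges almost everywhere, it therefore converges weakly, and we may pass to the limit in \eqref{psi}. After taking a subsequence there are two cases.

Suppose \(|t_k|\to\infty\) and \(t_k/|t_k|\to\theta\). Hyperplanes are null sets, so \(\theta\cdot x<\operatorname{ess\,sup}\theta\cdot Y\) for almost every \(x\) with \(q(x)>0\). For such \(x\), the quantity \(\theta\cdot(z-x)\) is bounded below by a positive number on a bounded set of points \(z\) of positive \(q\)-mass. Hence \(\ell_ke^{-t_k\cdot x}\to\infty\). The tilted densities tend to zero almost everywhere, and \(\psi_{r_k}(t_k)\to0\).

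Suppose \(t_k\to t\) and \(\ell_k\to\ell\le\infty\). By Fatou's lemma \(\ell\ge L_q(t)\). The limit of \(\psi_{r_k}(t_k)\) is \(0\) if \(\ell=\infty\), and is \(\psi(t)(L_q(t)/\ell)^{1/\beta}\) otherwise. This proves (i) and (ii).

Under \eqref{L}, the limit is less than one unless \(t=0\) and \(\ell=1\). A sequence violating (iii) would thus have a subsequence with \(t_k\to0\) and \(\ell_k\to1\). Drop the index, and put
\[
a=\frac1{2|t|}\le r,\qquad V=\int_{a<|x|\le r}e^{t\cdot x}q\,dx .
\]
By \eqref{taylor} at level \(a\), we have \(L_{q_r}(t)=1+|t|^2/2+V+o(|t|^2)\), so \(V\to0\). By H\"older's inequality and (a),
\[
\int_{a<|x|\le r}e^{t\cdot x/\beta}p\,dx\le\Bigl(\int_{|x|>a}h\Bigr)^{1/\alpha}V^{1/\beta}=o(|t|^2+V).
\]
Hence \(L_{p_r}(t/\beta)=1+|t|^2/(2\beta^2)+o(|t|^2+V)\), and eventually
\[
\beta\log\psi_r(t)=-\frac{|t|^2}{2\alpha}-V+o(|t|^2+V)\le-\frac{|t|^2}{4\alpha}\le-\frac1{16\alpha r^2}.
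\]
This contradiction proves (iii).
\end{proof}

\begin{lem}\label{ld}
Fix \(M\le R<\infty\) and \(\eta\ge0\). Let \(\psi_*\) be the supremum of \(\psi_R(t)\) over all \(t\) with \(|\nabla\Lambda_{q_R}(t)|\ge\eta\), or zero if there is no such \(t\). Then for all \(m\ge1\)
\[
\int_{|x|\ge\eta m}F(p_R^{*m},q_R^{*m})\,dx\le C_R\,m^{d/2}\max\{1/2,\psi_*^\alpha\}^m .
\]
\end{lem}
\begin{proof}
Let \(\mathcal C\) be the convex hull of the support of \(q_R\,dx\). The integrand is at most \(h_R^{*m}\), which vanishes outside \(m\mathcal C\) and has integral at most \(J_1^m\). So we may assume that \(m\) is large.

For \(z\in\partial\mathcal C\) choose \(\theta\ne0\) with \(\theta\cdot(x-z)\le0\) on \(\mathcal C\). By dominated convergence we can multiply \(\theta\) by a large number so that \(\int e^{\theta\cdot(x-z)}h_R\le1/(2e)\). The open set \(O_z=\{y:\theta\cdot(y-z)>-1\}\) contains \(z\), and Markov's inequality gives \(\int_{mO_z}h_R^{*m}\le2^{-m}\).

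Finitely many sets \(O_z\) cover \(\partial\mathcal C\). What remains of \(\mathcal C\) is a compact subset of its interior. Its points have the form \(y=\nabla\Lambda_{q_R}(t)\) with \(t\) bounded. Use \eqref{upper} for \(p\) at \(t/\beta\) and \eqref{lower} for \(q\) at \(t\). Since \(\alpha/\beta=\alpha-1\), we get
\[
F(G_m[p_R],G_m[q_R])(my)\le C_Rm^{-d/2}\psi_R(t)^{\alpha m}.
\]
Integrate over a set of volume \(O(m^d)\) and apply \eqref{split}.
\end{proof}

\subsection{Revealing the large summands}
For \(s\ge2\), let \((\mathrm A_s)\) denote the hypotheses of Theorem \ref{main} with the exponent \(2s-2\) in place of \(2\). They imply \(\E|X|^{2s-2}<\infty\). Indeed, \(p\le h+q\), which settles case (a). In cases (b) and (c), \(L_p\) is finite near the origin, by \eqref{psi} and the exponential decay of log-concave densities.

Let the pair be standardized. Let \(r_n\) be the smallest power of two that is at least \(\sqrt n\). Let \(\rho(x)\) be the largest number \(r=2^j\le r_n\), \(j\in\mathbb Z\), with \(r|x|\le n\). Define
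\[
\tilde p_n(x)=G_n[p_{\rho(x)}](x)\le p^{*n}(x),\qquad\tilde q_n(x)=G_n[q_{\rho(x)}](x)\le q^{*n}(x).
\]
We have \(n/\rho(x)^2\le1+4|x|^2/n\). By Lemma \ref{gauss}, for each \(\kappa>0\) there is therefore an \(\eta>0\) such that, for large \(n\) and \(|x|\le\eta n\),
\begin{equation}\label{moderate}
\tilde p_n(x)\le Cn^{-d/2}e^{-(1-\kappa)|x|^2/(2n)},\qquad
\tilde q_n(x)\ge cn^{-d/2}e^{-(1+\kappa)|x|^2/(2n)} .
\end{equation}
We fix \(\kappa=1/(4\alpha)\). In the same range it follows that
\begin{equation}\label{dominated}
F(\tilde p_n,\tilde q_n)(x)\le Cn^{-d/2}e^{-|x|^2/(4n)} .
\end{equation}

\begin{prop}\label{key}
Let the pair be standardized and satisfy \((\mathrm A_s)\) and \eqref{L}. Then, uniformly in \(1\le\lambda\le\log n\),
\[
J_n\le\int_{|x|\le\lambda\sqrt n}F(\tilde p_n,\tilde q_n)\,dx+Ce^{-c\lambda^2}+o(n^{2-s}).
\]
\end{prop}

Cases (b) and (c) are treated in Section \ref{sec_lc}.

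\begin{proof}[Proof in case {\rm(a)}]
Put \(\varepsilon(r)=\int_{|x|>r}h\), so that \(\varepsilon(r)=o(r^{2-2s})\). Let
\[
T(r)=\sum_{i=1}^nY_i\mathbf 1_{\{|Y_i|\le r\}},\qquad N(r)=\#\{i\le n:|Y_i|>r\}.
\]
Let \(\mathcal F_r\) be generated by \(T_n\) and the vectors \(Y_i\mathbf 1_{\{|Y_i|>r\}}\), \(i\le n\). These \(\sigma\)-fields grow as \(r\) decreases, and \(T(r),N(r)\) are \(\mathcal F_r\)-measurable. With \(m=n-N(r)\), we have
\[
W_r:=\E\Bigl[\prod_{i=1}^n\frac pq(Y_i)\Bigm|\mathcal F_r\Bigr]
=\frac{p_r^{*m}}{q_r^{*m}}(T(r))\prod_{|Y_i|>r}\frac pq(Y_i),
\]
where the first factor is one if \(m=0\). Consequently
\begin{equation}\label{reveal}
\E\bigl[W_r^\alpha;\,N(r)=k,\ T(r)\in E\bigr]=\binom nk\varepsilon(r)^k\int_EF\bigl(p_r^{*(n-k)},q_r^{*(n-k)}\bigr)dx .
\end{equation}
The integral is at most \(J_1^{n-k}\); for \(k=n\) it is read as \(\mathbf 1_E(0)\).

Fix a large power of two \(R\ge1/\eta\), and call the powers of two in \([R,r_n]\) \emph{levels}. Let \(\tau\) be the largest level \(r\) with \(r|T(r)|\le n\), and let \(\tau=R\) if there is none. When the levels are visited in decreasing order, \(W_r\) is a martingale and \(\tau\) is a stopping time. Since \(T_n\) is known from the start, \(\E[W_\tau\mid T_n]=(p^{*n}/q^{*n})(T_n)\). By Jensen's inequality,
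\[
J_n\le\E W_\tau^\alpha=\sum_r\E[W_r^\alpha;\,\tau=r].
\]
We divide the event \(\{\tau=r\}\) into four parts. There are \(O(\log n)\) levels, so terms exponentially small in \(n\) may be ignored.

\emph{Part 1: \(N(r)>n/2\).} By \eqref{reveal} the contribution is at most \(2^n(\varepsilon(R)J_1)^{n/2}\). This is at most \(2^{-n}\) if \(R\) is large.

\emph{Part 2: \(N(r)\le n/2\) and \(r|T(r)|>n\).} This is possible only for \(r=R\). By \eqref{taylor}, \(|\nabla\Lambda_{q_R}(t)|\ge1/R\) implies \(|t|\ge1/(2R)\). Apply Lemma \ref{ld} with \(\eta=1/R\) and \(n/2\le m\le n\), together with Lemma \ref{lem_psi}(iii). The contribution is at most
\[
C_Rn^{d/2}\exp\Bigl(n\varepsilon(R)-\frac n{32\beta R^2}\Bigr).
\]
It is exponentially small if \(R\) is large, because \(\varepsilon(R)=o(R^{-2})\).

\emph{Part 3: \(1\le N(r)\le n/2\) and \(r|T(r)|\le n\).} Put \(u=n/r^2\) and \(\mu=n\varepsilon(r)\). By taking \(R\) large we make \(\mu/u\) and \(\delta(r)\) as small as we wish at all levels. For \(n/2\le m\le n\) and \(|x|\le n/r\), inequality \eqref{split} and Lemma \ref{gauss} give
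\[
F(p_r^{*m},q_r^{*m})(x)\le Cm^{-d/2}e^{-|x|^2/(2m)+2\alpha\delta(r)u}+B_m[h](x).
\]
The terms \(B_m[h]\) contribute at most \(C2^{-n/2}e^{n\varepsilon(R)}\) to \eqref{reveal}, which is exponentially small.

If \(\tau=r<r_n\), then \(|T(2r)|>n/(2r)\). Also \(|T(2r)-T(r)|\le2rN(r)\). Hence
\[
|T(r)|>\frac n{4r}\qquad\text{or}\qquad N(r)\ge\frac u8 .
\]
Use \(\binom nk\varepsilon(r)^k\le\mu^k/k!\). By the Gaussian tail bound, the first alternative contributes at most
\[
Ce^{2\alpha\delta(r)u-u/64}\sum_{k\ge1}\frac{\mu^k}{k!}\le C\mu\,e^{2\alpha\delta(r)u+\mu-u/64}.
\]
The second contributes at most
\[
Ce^{2\alpha\delta(r)u}\sum_{k\ge1}\frac{\mu^k}{k!}e^{k-u/8}\le C\mu\,e^{2\alpha\delta(r)u+e\mu-u/8}.
\]
For large \(R\) both are at most \(C\mu e^{-u/100}\). At the top level the same bound holds without these alternatives, since there \(u\le1\). The sum over the levels is thus at most
\[
Cn^{2-s}\sum_r\bigl(r^{2s-2}\varepsilon(r)\bigr)u^{s-1}e^{-u/100}.
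\]
At the level \(r=2^{-j}r_n\) we have \(4^{j-1}<u\le4^j\). The factor in brackets is bounded and tends to zero for each fixed \(j\). By dominated convergence the total is \(o(n^{2-s})\).

\emph{Part 4: \(N(r)=0\) and \(r|T(r)|\le n\).} Now \(T(r')=T_n\) for all \(r'\ge r\), so \(\tau=r\) means \(\rho(T_n)=r\). By \eqref{reveal} and \eqref{split}, these parts together contribute at most \(\int_{|x|\le n/R}F(\tilde p_n,\tilde q_n)\) plus an exponentially small term. By \eqref{dominated}, the region \(|x|>\lambda\sqrt n\) accounts for at most \(Ce^{-c\lambda^2}\) of this integral.
\end{proof}

\begin{proof}[Proof of Proposition \ref{growth}]
H\"older's inequality, applied to the pair \((p^{*n},q^{*n})\) as in \eqref{psi}, gives \(\psi(t)^{\alpha n}\le J_n\). Identity \eqref{reveal} uses no moment assumption. Combining it with Lemma \ref{ld} for \(\eta=0\), we obtain
\[
J_n\le\E W_R^\alpha\le C_Rn^{d/2}\Bigl(\varepsilon(R)+\max\bigl\{1/2,\sup_t\psi_R(t)^\alpha\bigr\}\Bigr)^n .
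\]
Take \(n\)-th roots, and let \(n\to\infty\) and then \(R\to\infty\). By Lemma \ref{lem_psi}(i) and \(\psi(0)=1\), we get \(J_n^{1/n}\to\sup\psi^\alpha\). This is the assertion.
\end{proof}

\subsection{The central zone and Hermite polynomials}
Let \(\mathcal N\) be a standard normal vector with density \(\varphi\), and let \(\varphi_n\) be the density of \(\sqrt n\mathcal N\). The Hermite polynomials \(H_\nu(z)=\E(z+i\mathcal N)^\nu\) are orthogonal with respect to \(\varphi\), with squared norms \(\nu!\). Put
\[
\Delta(w)=\sum_{|\nu|=s}\frac{\E X^\nu-\E Y^\nu}{\nu!}w^\nu,\qquad\mathcal H(z)=\E\Delta(z+i\mathcal N).
\]
Then \(\int\mathcal H^2\varphi\) is the sum that appears in Theorem \ref{rate}.

\begin{lem}\label{central}
Let the pair be standardized and write \(z=x/\sqrt n\). The ratios \(\tilde p_n/\varphi_n\) and \(\tilde q_n/\varphi_n\) tend to one uniformly for bounded \(z\). Under the assumptions of Theorem \ref{rate} this holds uniformly for \(|z|\le\log n\), and in that range, uniformly,
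\[
\frac{\tilde p_n(x)-\tilde q_n(x)}{\varphi_n(x)}=n^{1-s/2}\bigl(\mathcal H(z)+o(1)\bigr).
\]
\end{lem}
\begin{proof}
Let \(v\in\{p,q\}\), \(r=\rho(x)\) and \(t=x/n\), so that \(r|t|\le1\). For \(\zeta\in\R^d\) put
\[
w=\frac{z+i\zeta}{\sqrt n},\qquad Q_v(\zeta)=L_{v_r}(w)^ne^{-nw\cdot w/2}.
\]
Note that \(nw\cdot w/2-w\cdot x=-(|z|^2+|\zeta|^2)/2\). Fourier inversion for \(G_n[v_r^{(t)}]\) and \eqref{fourier} give, for \(1\le u\le\log n\),
\begin{equation}\label{inversion}
\frac{G_n[v_r](x)}{\varphi_n(x)}=\int_{|\zeta|\le u}Q_v(\zeta)\varphi(\zeta)\,d\zeta+O\bigl(Q_v(0)e^{-cu^2}\bigr).
\end{equation}
If \(z\) and \(u\) are bounded, then \(r\) is of order \(\sqrt n\), and \(Q_v\to1\) uniformly by \eqref{taylor}. Letting \(u\to\infty\) afterwards proves the first claim.

For the others take \(u=\log n\) and put \(b=n^{-1/2}\log n\). Then \(|w|\le2b\) and \(1/r\le2b\). Moments of order \(s+1\le2s-2\) are finite, and \(|e^{w\cdot y}|\le e\) for \(|y|\le r\). Hence
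\[
L_{v_r}(w)=\sum_{j=0}^s\frac1{j!}\int(w\cdot y)^jv(y)\,dy+O(b^{s+1}).
\]
Taking logarithms, we find
\[
Q_v=1+O(nb^3),\qquad Q_p/Q_q=\exp\bigl(n\Delta(w)+O(nb^{s+1})\bigr).
\]
Therefore \(Q_p-Q_q=n^{1-s/2}\bigl(\Delta(z+i\zeta)+O(n^{-1/2}\log^Cn)\bigr)\). Insert these estimates into \eqref{inversion}. Its error term, and the integral of \(|\Delta(z+i\zeta)|\varphi(\zeta)\) over \(|\zeta|>\log n\), are smaller than any power of \(1/n\).
\end{proof}

We now put \(\Phi(u,v)=F(u,v)-\alpha u+(\alpha-1)v\ge0\), so that \(J_n-1=\int\Phi(p^{*n},q^{*n})\).

\begin{proof}[Proof of Theorem \ref{main}]
If the first two moments agree and \eqref{L} holds, we standardize the pair by a common affine map. Proposition \ref{key} with \(s=2\) and Lemma \ref{central} give \(\limsup J_n\le1+Ce^{-c\lambda^2}\) for every fixed \(\lambda\ge1\). Thus \(J_n\to1\).

Conversely, let \(J_n\to1\) and put \(f_n=(p^{*n}/q^{*n})(T_n)\). For every \(\varepsilon>0\) we have \(|f-1|^\alpha\le\varepsilon+C_\varepsilon\Phi(f,1)\) for all \(f\ge0\). Hence \(\|f_n-1\|_\alpha\to0\). In particular the total variation distance tends to zero. The law of large numbers and the central limit theorem then force the means and covariances to agree.

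Let \(t\ne0\) and \(L_q(t)<\infty\). The variable \(V_n=e^{t\cdot T_n/\beta}L_q(t)^{-n/\beta}\) has \(\|V_n\|_\beta=1\). By the strict Jensen inequality \(\E V_1<1\). Therefore
\[
\psi(t)^n=\E f_nV_n\le(\E V_1)^n+\|f_n-1\|_\alpha\to0,
\]
and \(\psi(t)<1\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Take \(\lambda=\log n\) and \(Z=\{|x|\le\sqrt n\log n\}\). The pairs \((p,p)\) and \((q,q)\) satisfy \eqref{L} and case (a) of \((\mathrm A_s)\), and the same set \(A\) serves for them. Applied to these pairs, Proposition \ref{key} gives
\begin{equation}\label{mass}
\int_Z\tilde p_n=1-o(n^{2-s}),\qquad\int_Z\tilde q_n=1-o(n^{2-s}).
\end{equation}
Applied to \((p,q)\), it now gives \(J_n-1\le\int_Z\Phi(\tilde p_n,\tilde q_n)+o(n^{2-s})\).

For the opposite inequality use
\[
\Phi(u,v)\ge\alpha(a^{\alpha-1}-1)u-(\alpha-1)(a^\alpha-1)v\qquad(a>0),
\]
which is an equality when \(a=u/v\). Take \((u,v)=(p^{*n},q^{*n})\) and \(a=\tilde p_n/\tilde q_n\), and integrate over \(Z\), where \(a\) is bounded. By \eqref{mass}, replacing \((p^{*n},q^{*n})\) by \((\tilde p_n,\tilde q_n)\) on the right costs \(o(n^{2-s})\). Thus
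\[
J_n-1=\int_Z\Phi(\tilde p_n,\tilde q_n)+o(n^{2-s}).
\]
As \(u/v\to1\), we have \(\Phi(u,v)=(\alpha(\alpha-1)/2+o(1))(u-v)^2/v\). So Lemma \ref{central} yields
\[
J_n-1=\frac{\alpha(\alpha-1)}2n^{2-s}\int\mathcal H^2\varphi+o(n^{2-s}),
\]
and the theorem follows.
\end{proof}

\subsection{Log-concave laws}\label{sec_lc}
We use the following facts; see \citet[Section 5]{lv}. Log-concavity is preserved by convolutions and marginals. A log-concave density \(g\) with mean \(a\) and covariance \(\Sigma\) satisfies
\begin{equation}\label{lc}
c_d\le\sqrt{\det\Sigma}\;g(a)\le\sqrt{\det\Sigma}\,\sup g\le C_d .
\end{equation}
A real log-concave variable \(V\) with mean zero and variance one has density at most one, and satisfies \(\PP(V\ge0)\ge1/e\) and \(\PP(|V|>u)\le e^{1-u}\). In particular \(\PP(V\ge1/5)\ge1/6\).

Let \(v\) be a log-concave density, \(\Omega\) the interior of its support, and \(U=\{L_v<\infty\}\). The set \(U\) is open, because each \(v^{(t)}\) has exponential tails. For \(y\in\Omega\) let \(t_y\in U\) solve \(\nabla\Lambda_v(t_y)=y\), and put
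\[
I(y)=t_y\cdot y-\Lambda_v(t_y)=\sup_t\bigl(t\cdot y-\Lambda_v(t)\bigr),\qquad\sigma(t)=\sqrt{\det\nabla^2\Lambda_v(t)}.
\]
The substitution \(x=n\nabla\Lambda_v(t)\) has \(dx=n^d\sigma(t)^2dt\). Applying \eqref{lc} to \((v^{(t_y)})^{*n}\) gives, for all \(n\ge1\) and \(y\in\Omega\),
\begin{equation}\label{saddle}
c_d\le n^{d/2}\sigma(t_y)e^{nI(y)}v^{*n}(ny)\le C_d .
\end{equation}

\begin{lem}\label{integrable}
Let \(0\le f\in L^\alpha(\R^d)\) and \(\Psi(t)=\int f\,(v^{(t)})^{1/\beta}dx\). If \(m\) is an integer with \((m-1)(\alpha-1)\ge2\), then
\[
\int_U\Psi(t)^{\alpha m}\sigma(t)\,dt\le C(d,\alpha,m)\|f\|_\alpha^{\alpha m}.
\]
\end{lem}
\begin{proof}
Constants here depend only on \(d,\alpha,m\). Put \(b(y,t)=I(y)-t\cdot y+\Lambda_v(t)\ge0\). By \eqref{saddle}, the average \(\bar x\) of \(m\) independent vectors with density \(v^{(t)}\) has a density comparable to \(\sigma(t_y)^{-1}e^{-mb(y,t)}\). Likewise \(v^{(t)}(y)\) is comparable to \(\sigma(t_y)^{-1}e^{-b(y,t)}\). Hence the expectation of \(e^{(m-1)b(\bar x,t)}\) is at most \(C\). H\"older's inequality on \(\Omega^m\) now gives
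\[
\Psi(t)^{\alpha m}\le C\int_{\Omega^m}e^{-(m-1)(\alpha-1)b(\bar x,t)}\prod_{i=1}^mf(x_i)^\alpha\,dx_i .
\]
It remains to show that \(\int_Ue^{-2b(y,t)}\sigma(t)\,dt\le C\) for every \(y\in\Omega\). By \eqref{lc},
\[
\sigma(t)\le C/v^{(t)}(y)\le C\sigma(t_y)e^{b(y,t)}.
\]
Moreover, if \(\Sigma\) is the covariance of \(v^{(t_y)}\), then
\[
e^{b(y,t)}=\int e^{(t-t_y)\cdot(x-y)}v^{(t_y)}(x)\,dx\ge\tfrac16e^{|\Sigma^{1/2}(t-t_y)|/5}.
\]
Thus \(\int_Ue^{-b(y,t)}dt\le C/\sigma(t_y)\), which completes the proof.
\end{proof}

\begin{lem}\label{tail}
Let the pair be standardized and satisfy \eqref{L} and either {\rm(b)} or {\rm(c)}. Then \(\int_{|x|\ge\eta n}F(p^{*n},q^{*n})\,dx\) tends to zero exponentially fast for every \(\eta>0\).
\end{lem}
\begin{proof}
Fix \(m\) as in Lemma \ref{integrable} and take \(f=h^{1/\alpha}\).

\emph{Case {\rm(b)}.} Take \(v=q\), so that \(\Psi=\psi\). The integrand vanishes almost everywhere outside \(n\Omega\). Let \(y\in\Omega\), \(t=t_y\) and \(g=h^{1/\alpha}(q^{(t)})^{1/\beta}\). Then \(\|g\|_1=\psi(t)\), and \(\|g\|_\alpha^\beta\le C/\sigma(t)\) by \eqref{lc}. For \(n\ge\beta\), Young's inequality and interpolation give
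\[
p^{*n}(ny)e^{nI(y)/\beta}=g^{*n}(ny)\le\|g\|_{n/(n-1)}^n\le\|g\|_1^{n-\beta}\|g\|_\alpha^\beta .
\]
With \eqref{saddle}, this yields
\[
F(p^{*n},q^{*n})(ny)\le Cn^{d(\alpha-1)/2}\sigma(t)^{-1}\psi(t)^{\alpha(n-\beta)}.
\]
Since \(\nabla\Lambda_q(0)=0\), the inequality \(|y|\ge\eta\) implies \(|t|\ge\eta'\) for some \(\eta'>0\). Our integral is therefore at most
\[
Cn^C\Bigl(\sup_{|t|\ge\eta'}\psi(t)\Bigr)^{\alpha(n-\beta-m)}\int_U\psi^{\alpha m}\sigma\,dt .
\]
Lemmas \ref{lem_psi}(ii) and \ref{integrable} finish this case.

\emph{Case {\rm(c)}.} Take \(v=p\), and let \(y\in\Omega\), \(t=t_y\), \(n\ge2\). Write \(\E_y\) for expectation given \(S_n=ny\). The conditional law of \(X_1\) has mean \(y\), and by \eqref{lc} its density is
\[
p^{(t)}(x)\frac{(p^{(t)})^{*(n-1)}(ny-x)}{(p^{(t)})^{*n}(ny)}\le C_1p^{(t)}(x).
\]
We have \((q^{*n}/p^{*n})(ny)\ge\E_y\prod_i(q/p)(X_i)\), and \((p/q)^{\alpha-1}=e^{t\cdot x-\Lambda_p(t)}h/p^{(t)}\) on \(\Omega\). Two applications of Jensen's inequality give
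\[
\frac{\alpha-1}n\log\frac{p^{*n}}{q^{*n}}(ny)\le I(y)+\alpha\E_y\log\Bigl(\frac h{p^{(t)}}(X_1)\Bigr)^{1/\alpha}\le I(y)+\alpha\log\bigl(C_1\Psi(t)\bigr).
\]
Hence, by \eqref{saddle},
\[
F(p^{*n},q^{*n})(ny)\le C\sigma(t)^{-1}\bigl(C_1\Psi(t)\bigr)^{\alpha n}.
\]
If \(|t|\to\infty\) or \(t\) approaches a point of \(\partial U\), the argument of Lemma \ref{lem_psi} shows that \(\Psi(t)\to0\). So \(C_1\Psi(t_y)\le1/2\) for \(y\) outside a compact set \(\mathcal K\subset\Omega\). By Lemma \ref{integrable} these \(y\) contribute at most \(Cn^d2^{-\alpha(n-m)}\).

It remains to treat \(\mathcal K'=\mathcal K\cap\{|y|\ge\eta\}\). Since \(q>0\) almost everywhere on \(\Omega\), this set lies in the interior of the support of \(q_R\,dx\) for all \(R\ge R_0\). The functions
\[
I_R(y)=\max_t\bigl(t\cdot y-\Lambda_{q_R}(t)\bigr)\ge0
\]
are continuous on \(\mathcal K'\) and decrease in \(R\). For fixed \(y\) the maximizers stay bounded, because \(t\cdot y-\Lambda_{q_{R_0}}(t)\to-\infty\) as \(|t|\to\infty\). If \(t\) is one of their limit points, Fatou's lemma gives \(0\le\lim_RI_R(y)\le t\cdot y-\Lambda_q(t)\). If \(t=0\), the right side is \(0<\beta I(y)\). Otherwise, by \eqref{L}, it is less than \(t\cdot y-\beta\Lambda_p(t/\beta)\le\beta I(y)\).

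By compactness there are therefore \(R\ge M\) and \(c>0\) with \(I_R\le\beta I-c\) on \(\mathcal K'\). On this set \(p^{*n}(ny)\le Ce^{-nI(y)}\) by \eqref{saddle}, and \(q^{*n}(ny)\ge cn^{-d/2}e^{-nI_R(y)}\) by \eqref{lower}. Thus \(F(p^{*n},q^{*n})(ny)\le Cn^Ce^{-(\alpha-1)cn}\) there, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key} in cases {\rm(b)} and {\rm(c)}]
By Lemma \ref{tail}, \eqref{split} and \(G_n[q]\ge\tilde q_n\), it suffices to bound \(\int_{|x|\le\eta n}F(G_n[p],\tilde q_n)\) for a small \(\eta\). Since \(L_p\) is finite near zero, we may use \eqref{upper} with \(r=\infty\) and \(t=x/n\). It shows that \eqref{moderate}, and hence \eqref{dominated}, remain true with \(G_n[p]\) in place of \(\tilde p_n\). The region \(|x|>\lambda\sqrt n\) thus contributes at most \(Ce^{-c\lambda^2}\).

For \(|x|\le\sqrt n\log n\) we have \(\rho(x)\ge\sqrt n/(2\log n)\). Every term of \(G_n[p]\) contains the bounded convolution factor \(p\mathbf 1_A\), so
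\[
0\le G_n[p](x)-\tilde p_n(x)\le Cn\,\PP(|X|>\rho(x))\le Ce^{-c\sqrt n/\log n}.
\]
In the same range \(G_n[p]\le C\) and \(\tilde q_n\ge e^{-C\log^2n}\). Replacing \(G_n[p]\) by \(\tilde p_n\) therefore changes the integral by less than any power of \(1/n\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Here \(\alpha=2\) and \(v=q\), and constants depend at most on \(d\) and \(s\). We may assume that \(Y\) has zero mean and identity covariance and that \(c_0\le1\). Let \(p_j\) be the density of \(X_j\), and put \(f_j=(p_j-q)/\sqrt q\) on \(\Omega\) and \(\chi_j=\|f_j\|_2\). For \(n\le5\), inequality \eqref{convex} gives \(\chi^2(S_n,T_n)\le\prod_j(1+\chi_j^2)-1\le C\overline\chi^{\,2}\). So let \(n\ge6\).

For \(t\in U\) and \(\xi\in\R^d\) put \(\omega=|t|+|\xi|\) and
\[
\gamma_0=\int e^{i\xi\cdot x}\sqrt{q\,q^{(t)}}\,dx,\qquad\gamma_j=\int e^{i\xi\cdot x}f_j\sqrt{q^{(t)}}\,dx .
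\]
We claim that
\begin{equation}\label{gamma}
|\gamma_0|\le1-c_1\min\{1,\omega^2\},\qquad|\gamma_j|\le C_s\chi_j\min\{1,\omega^s\},
\end{equation}
where \(c_1>0\) is absolute and \(C_s\) depends only on \(s\).

Let \(V=e^{(t/2+i\xi)\cdot Y}\) and \(a=\E V\). If \(a=0\), then \(\gamma_0=0\). Otherwise \(|\gamma_0|^{-2}=1+\E|V/a-1|^2\). The inequality \(|V/a-1|\le\varepsilon\le1/2\) confines \(t\cdot Y\) to an interval of length \(8\varepsilon\), and \(\xi\cdot Y\) to an interval of length \(4\varepsilon\) modulo \(2\pi\). For \(\theta\ne0\) the density of \(\theta\cdot Y\) is unimodal and at most \(1/|\theta|\). So this event has probability at most
\[
\min\bigl\{8\varepsilon/|t|,\ 4\varepsilon(1+2/|\xi|)\bigr\}.
\]
This is at most \(1/2\) when \(\varepsilon\) is a small absolute multiple of \(\min\{1,\omega\}\), which proves the first bound.

The Cauchy--Schwarz inequality gives \(|\gamma_j|\le\chi_j\). For \(\omega\le1/4\), write
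\[
\gamma_j=L_q(t)^{-1/2}\int e^{(t/2+i\xi)\cdot x}(p_j-q)\,dx
\]
and subtract from the exponential its Taylor polynomial of degree \(s-1\). Since \(L_q(t)\ge1\), we get
\[
|\gamma_j|^2\le\chi_j^2\,\E\bigl[|(t/2+i\xi)\cdot Y|^{2s}e^{|t\cdot Y|}\bigr].
\]
The one-dimensional tail bound now gives the second inequality in \eqref{gamma}.

Put \(\Gamma=n^{-1}\sum_{j=1}^n|\gamma_j|\) and \(\Theta=|\gamma_0|+\Gamma\). Then \(\Gamma\le C_s\overline\chi\min\{1,\omega^s\}\), and this also holds with \(3\) in place of \(s\). Choose \(c_0\) so that \(C_3\sqrt{c_0}\le c_1/2\). Then \(\Theta\le\exp(-c_1\min\{1,\omega^2\}/2)\). The arithmetic--geometric mean inequality, which here plays the role of Maclaurin's inequality in \citet{zach}, gives
\[
\Bigl|\prod_{j=1}^n(\gamma_0+\gamma_j)-\gamma_0^n\Bigr|\le\Theta^n-|\gamma_0|^n\le n\Gamma\Theta^{n-1}.
\]
The difference on the left is the Fourier transform of
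\[
e^{t\cdot x/2}L_q(t)^{-n/2}(p_1*\dots*p_n-q^{*n})(x).
\]
Invert it at \(x=n\nabla\Lambda_q(t)\), use \eqref{saddle} for the denominator, and change variables. We obtain
\begin{equation}\label{chi}
\chi^2(S_n,T_n)\le Cn^{3d/2}\int_U\sigma(t)^3\Bigl(\int n\Gamma\Theta^{n-1}d\xi\Bigr)^2dt .
\end{equation}

Split the inner integral at \(\omega=1/4\). In the part \(\omega\le1/4\) we have \(\sigma(t)\le C\), and the inner integral is at most \(C\overline\chi\,n^{1-s/2-d/2}e^{-cn|t|^2}\). This part contributes at most \(C\overline\chi^{\,2}n^{2-s}\) to \eqref{chi}.

For the other part, let \(\Psi\) be as in Lemma \ref{integrable} with \(f=\sqrt q+n^{-1}\sum_j|f_j|\). Then \(\|f\|_2\le2\) and \(\Theta\le\Psi(t)\). Plancherel's identity and \eqref{lc} give \(\int\Theta^2d\xi\le C/\sigma(t)\). Writing \(\Theta^{n-1}=\Theta^{n-6}\Theta^3\Theta^2\), we bound this part of the inner integral by \(Cn\overline\chi\,e^{-cn}\Psi(t)^3/\sigma(t)\). Its contribution to \eqref{chi} is at most
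\[
C\overline\chi^{\,2}n^Ce^{-2cn}\int_U\Psi^6\sigma\,dt .
\]
Lemma \ref{integrable} with \(m=3\) completes the proof.
\end{proof}

\subsection{Relative entropy}
\begin{proof}[Proof of Theorem \ref{kl}]
Necessity follows from Pinsker's inequality, the law of large numbers and the central limit theorem. For sufficiency, standardize the pair and choose \(A\) without reference to \(h\). Lemmas \ref{local} and \ref{gauss} and the bounds \eqref{moderate} do not involve \(h\). Fix \(\eta\) so that \eqref{moderate} holds with \(\kappa=1\).

The function \(F_1(u,v)=u\log^+(u/v)\) is convex and homogeneous, so it satisfies \eqref{convex}. It suffices to prove that \(\int F_1(p^{*n},q^{*n})\to0\). Put \(\ell=\log^+(p/q)\). By \eqref{convex}, the region \(|x|>\eta n\) contributes at most
\begin{multline*}
\E\Bigl[\sum_i\ell(X_i);\,|S_n|>\eta n\Bigr]\\
\le n\E\bigl[\ell(X);\,|X|>\eta n/2\bigr]+n\,\E\ell(X)\,\PP(|S_{n-1}|>\eta n/2).
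\end{multline*}
Both terms tend to zero, since \(\E|X|\ell(X)<\infty\) and \(|S_n|^2/n\) is uniformly integrable. In the same way \(\int F_1(B_n[p],B_n[q])\le Cn2^{-n}\).

For \(|x|\le\eta n\) we have \(G_n[p]\le Cn^{-d/2}\) and \(G_n[q]\ge\tilde q_n\ge cn^{-d/2}e^{-|x|^2/n}\). Hence
\[
F_1(G_n[p],G_n[q])\le C(1+|x|^2/n)\,p^{*n}.
\]
By uniform integrability, the region \(\lambda\sqrt n<|x|\le\eta n\) contributes arbitrarily little when \(\lambda\) is large. For \(|x|\le\lambda\sqrt n\) the ratio \(G_n[p]/G_n[q]\) is bounded, so the integrand is at most \(C_\lambda|G_n[p]-G_n[q]|\). Its integral tends to zero by Prokhorov's theorem.
\end{proof}

\subsection{Optimality of the weight}
\begin{exm}\label{sharp}
Let \(\alpha>1\), and let \(w\ge0\) be a locally bounded measurable function on \(\R\) with \(w(x)=o(x^2)\). We construct symmetric densities with equal finite variances for which \eqref{L} holds and \(\int(1+w)h<\infty\), but \(\limsup_nD_\alpha(S_n,T_n)=\infty\).

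Let \(x_0=1\). Choose \(x_k\ge k^2(x_{k-1}+1)\) so large that \(w\le4^{-\alpha k}x_k^2\) on \(E_k=\{x_k\le|x|\le x_k+1\}\). For \(k\ge k_0\) let \(p\) and \(q\) be constant on \(E_k\), with
\[
\int_{E_k}p=2^{-k}x_k^{-2},\qquad\int_{E_k}q=4^{-\beta k}x_k^{-2},\qquad\text{so that}\quad\int_{E_k}h=2^{\alpha k}x_k^{-2}.
\]
On \([-1,1]\) let \(q\) be constant and \(p(x)=a+bx^2\), with the constants chosen to make both masses one and the variances equal. Both functions are positive there if \(k_0\) is large. Elsewhere put \(p=q=0\).

Since \(x_k\ge(k!)^2\), we have \(\int(1+w)h<\infty\), and \(L_q(t)=\infty\) for \(t\neq0\). So \eqref{L} holds. Take \(n=\lfloor x_k^2/k^2\rfloor\). L\'evy's inequality for symmetric summands gives
\[
\PP(|S_n|\ge x_k)\ge\tfrac12\PP\bigl(\max_i|X_i|\ge x_k\bigr)\ge c\,2^{-k}k^{-2}.
\]
If \(|Y_i|<x_k\), then \(|Y_i|\le x_k/k^2\). Bernstein's inequality for the truncated summands therefore gives
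\[
\PP(|T_n|\ge x_k)\le n\PP(|Y|\ge x_k)+2e^{-ck^2}\le C4^{-\beta k}k^{-2}.
\]
By \eqref{convex},
\[
J_n\ge F\bigl(\PP(|S_n|\ge x_k),\PP(|T_n|\ge x_k)\bigr)\ge c\,2^{\alpha k}k^{-2}\to\infty .
\]
\end{exm}

\appendix
\section{Appendix: Uniform local limit estimates}\label{app}
\begin{proof}[Proof of Lemma \ref{local}]
Put \(g_1=g\mathbf 1_A\), \(g_2=g-g_1\) and \(v_A=v\mathbf 1_A\). Since \(\frac34e^{-KM}\le L_{v_r}(t)\le K\), we have \(cv_A\le g_1\le Cv_A\). In particular \(\int g_2\le1-c\), which gives the first inequality in \eqref{fourier}. Next,
\begin{align*}
\widehat{g_1}(0)^2-|\widehat{g_1}(\xi)|^2&=\iint\bigl(1-\cos\xi\cdot(x-y)\bigr)g_1(x)g_1(y)\,dx\,dy\\
&\ge c\bigl(\widehat{v_A}(0)^2-|\widehat{v_A}(\xi)|^2\bigr)\ge c\min\{1,|\xi|^2\}.
\end{align*}
The last step concerns one fixed function. It follows from Taylor's formula near zero, strict positivity for \(\xi\ne0\), and the Riemann--Lebesgue lemma. Hence \(|\widehat{g_1}|+|\widehat{g_2}|\le\exp(-c\min\{1,|\xi|^2\})\). From the definition of \(G_m\),
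\[
\bigl|\widehat{G_m[g]}(\xi)\bigr|\le
\begin{cases}
e^{-cm|\xi|^2},&|\xi|\le1,\\
m^2|\widehat{g_1}(\xi)|^2e^{-c(m-2)},&|\xi|>1.
\end{cases}
\]
By Plancherel's identity \(\int|\widehat{g_1}|^2\le C\), and the second inequality in \eqref{fourier} follows. The function \(G_m[g]\) is continuous, and
\[
G_m[v_r](x)=e^{m\Lambda_{v_r}(t)-t\cdot x}G_m[g](x).
\]
So Fourier inversion and \eqref{fourier} with \(u=0\) give \eqref{upper}.

Under the additional assumptions, \(cv_A\le g\le Cv_r\). Thus \(|x|^2\) is uniformly integrable with respect to the densities \(g\), and the eigenvalues of their covariance matrices \(\Sigma\) lie in a fixed interval \([c,C]\). The mean of \(g\) is \(a=\nabla\Lambda_{v_r}(t)\). Consequently
\[
e^{-i\sqrt m\,a\cdot\zeta}\,\widehat g(\zeta/\sqrt m)^m-e^{-\zeta\cdot\Sigma\zeta/2}\to0
\]
as \(m\to\infty\), uniformly in \(g\) and in bounded \(\zeta\). Fourier inversion and \eqref{fourier} with large \(u\) now give
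\[
m^{d/2}G_m[g](ma)=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}+o(1)
\]
uniformly in \(g\). This proves \eqref{lower}.
\end{proof}

\end{document}
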